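\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newtheorem{example}{Example}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{thm}[prop]{Theorem}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\EKL}{EKL}
\DeclareMathOperator{\ETV}{ETV}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{^{\mathsf T}}

\title{Isoperimetry of the Fisher metric, strong inconsistency\\ and permissibility of the Jeffreys prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A permissible improper prior cannot be strongly inconsistent, but both properties are hard to decide in a model without group structure. We show that they are governed by the isoperimetric constant $h$ of the prior in the Fisher metric. In any regular model, the extent of inconsistency with $n$ observations is at least $2h/(6\sqrt n+3h)$. In uniformly regular models the converse holds: strong inconsistency is equivalent to $h>0$, and permissibility is equivalent to the vanishing of the corresponding constant for sets of large mass. For the Jeffreys prior in these models, permissibility is exactly the absence of strong inconsistency.

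We then settle the question for every Gaussian model with linear constraints on the covariance or on the precision matrix. The Jeffreys prior is permissible if the model is asymptotically diagonalizable, and is otherwise strongly inconsistent at all sample sizes. Toeplitz models belong to the first class. Every graphical model with at least one edge belongs to the second. Finally, we exhibit a one-parameter exponential family whose Jeffreys posterior is proper and strongly inconsistent at all sample sizes. This family has no reference prior.
\end{abstract}

\section{Introduction}

A formal posterior is strongly inconsistent when some bounded function of the parameter and the data has posterior expectations that all exceed its sampling expectations by a fixed margin \citep{stone1976}. With this pathology in mind, \citet{bbs2009} required a reference prior to be \emph{permissible}: its posterior must be a limit, in expected Kullback--Leibler divergence, of posteriors from compact truncations. \citet{dslb2026} proved that the requirement does exclude strong inconsistency. They also constructed a discrete model in which the converse fails. Two questions remain. Does the converse hold in the regular models for which objective priors are designed? And which of the priors in actual use, beginning with that of Jeffreys, are permissible?

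The known answers rest largely on invariance. In group models, approximation by proper posteriors and strong inconsistency depend on the amenability of the group and on the choice of the right Haar measure \citep{stone1970,es1999}. Invariance also yields the strong inconsistency of the Jeffreys prior for an unrestricted covariance matrix \citep{es1995,ef2004}. For general models, \citet{hs1989} identified coherence with approximability by proper priors in expected total variation, which replaces one global property of the posterior by another. Geometric criteria are available for the different problems of admissibility and risk improvement, where they involve recurrence and superharmonic functions \citep{brown1971,eaton1992,komaki2006,roshka2026}.

Our main result is an amenability criterion that requires no group. Let $h$ be the Cheeger constant of the parameter space, with lengths measured by the Fisher information of one observation and volumes by the prior. Theorem~\ref{thm.lower} states that the extent of inconsistency with $n$ observations satisfies
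\begin{equation}\label{eq.main}
\delta_n^*\;\ge\;\frac{2h}{6\sqrt n+3h}.
\end{equation}
This finite-sample inequality holds in every regular model, and its use requires no calculation of the posterior. Theorem~\ref{thm.converse} gives the converse under two uniformity conditions and characterizes permissibility in the same terms. Neither criterion involves $n$.

The criterion allows us to treat all Gaussian models in which the covariance or the precision matrix ranges over an affine subspace. Most of them have no transitive symmetry group. Theorem~\ref{thm.gauss} shows that the Jeffreys prior is permissible exactly when the matrices of the model, after standardization, can be made arbitrarily close to commuting. In particular, it is strongly inconsistent whenever there are more parameters than variables. Having a single parameter is no guarantee either: Theorem~\ref{thm.onepar} gives an explicit one-parameter exponential family in which the two requirements defining a reference prior are incompatible.

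Section~\ref{sec.setting} introduces the isoperimetric constants and the uniformity conditions. Section~\ref{sec.main} proves the two general theorems, and Section~\ref{sec.jeffreys} is devoted to the Jeffreys prior. The Appendix contains a discretization argument and the verification of the uniformity conditions.

\section{Improper priors in the Fisher metric}\label{sec.setting}

Let $\Theta\subset\mathbb R^d$ be open and connected. The model is always assumed to be \emph{regular}: the densities with respect to a $\sigma$-finite measure are jointly measurable, their square roots are continuously differentiable in $L^2$ as functions of $\theta$, and the Fisher information $I(\theta)$ of one observation is positive definite. The data $x$ consist of $n$ independent observations, with likelihood $p(x\mid\theta)$.

The prior $\pi$ is improper and has a positive continuous density, also written $\pi$. We consider sample sizes for which $p(x)=\int p(x\mid\theta)\,\pi(d\theta)$ is finite almost everywhere. The set where $p(x)\in\{0,\infty\}$ is then null under almost every $P_\theta$, hence under every $P_\theta$ by continuity. We remove it from the sample space and write
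\[
J(d\theta,dx)=p(x\mid\theta)\,\pi(d\theta)\,dx=\pi(d\theta\mid x)\,p(x)\,dx .
\]
The letter $C$ denotes a positive constant whose value may change.

\subsection{Inconsistency and permissibility}

We use the terminology of \citet{dslb2026}. The \emph{extent of inconsistency} is
\[
\delta_n^*=\sup_{\|u\|_\infty\le1}\left\{\inf_x\int u(\theta,x)\,\pi(d\theta\mid x)-\sup_\theta\int u(\theta,x)\,p(x\mid\theta)\,dx\right\},
\]
and $\pi$ is \emph{strongly inconsistent} if $\delta_n^*>0$. For a proper prior $\mu$ with marginal density $p_\mu$, put
\begin{align*}
\EKL(\mu,\pi)&=\int \operatorname{KL}\big(\mu(\cdot\mid x)\,\|\,\pi(\cdot\mid x)\big)\,p_\mu(x)\,dx,\\
\ETV(\mu,\pi)&=\int \operatorname{d}_{\rm TV}\big(\mu(\cdot\mid x),\pi(\cdot\mid x)\big)\,p_\mu(x)\,dx .
\end{align*}
Let $\pi_A$ be the normalized restriction of $\pi$ to $A$. The prior is \emph{permissible} if $\EKL(\pi_{K_k},\pi)\to0$ for some compact sets $K_k\uparrow\Theta$. It is \emph{KL-permissible} (respectively \emph{TV-permissible}) if $\EKL(\pi_k,\pi)$ (respectively $\ETV(\pi_k,\pi)$) tends to $0$ for some proper priors $\pi_k\propto f_k\pi$ with $0\le f_k\uparrow1$ almost everywhere. By \citet[Sections 2.3 and 3.3]{dslb2026},
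\begin{equation}\label{eq.chain}
\text{permissible}\;\Longrightarrow\;\text{KL-permissible}\;\Longrightarrow\;\text{TV-permissible}\;\Longrightarrow\;\delta_n^*=0,
\end{equation}
and every proper prior $\mu$ satisfies
\begin{equation}\label{eq.source}
\EKL(\mu,\pi)\ge\tfrac12(\delta_n^*)^2 .
\end{equation}

\subsection{Isoperimetric constants}

The Fisher norm is $|v|_\theta=(v\T I(\theta)v)^{1/2}$. Gradients, the length distance $\dist$ and the closed balls $B(\theta,R)$ refer to this metric. Its Riemannian volume is the Jeffreys prior.

For $b,M\ge0$, consider the inequality
\begin{equation}\label{eq.iso}
\int|\nabla f|\,d\pi\;\ge\; b\left(\int f\,d\pi-M\right)\qquad\text{for all $\pi$-integrable $C^1$ functions } f:\Theta\to[0,1].
\end{equation}
The \emph{Cheeger constant} $h$ is the largest $b$ for which \eqref{eq.iso} holds with $M=0$. We denote by $h_\infty\ge h$ the supremum of the values $b$ for which it holds with some finite $M$. Both constants are independent of the parametrization, of the normalization of $\pi$ and of the sample size.

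Put $A^{+R}=\{\theta:\dist(\theta,A)\le R\}$. A \emph{F\o lner sequence} is a sequence of compact sets $A_j$ of positive mass such that $\pi(A_j^{+R})/\pi(A_j)\to1$ for every $R$.

Lower bounds on $h$ will come from the following classical device. For a $C^1$ density $\pi$ and a $C^1$ vector field $Y$, write $\Div_\pi Y=\pi^{-1}\sum_i\partial_i(\pi Y^i)$.

\begin{lemma}\label{lem.div}
If the Fisher metric is complete, $|Y|\le a$ and $\Div_\pi Y\ge c>0$, then $h\ge c/a$.
\end{lemma}
\begin{proof}
The function $\chi=(1-\dist(\theta_0,\cdot)/R)_+$ has compact support and $|\nabla\chi|\le1/R$. For $f$ as in \eqref{eq.iso}, integration by parts gives $c\int f\chi\,d\pi\le a\int|\nabla f|\,d\pi+(a/R)\int f\,d\pi$. Let $R\to\infty$.
\end{proof}

\subsection{Uniformly regular models}

The converse of \eqref{eq.main} uses two conditions. The first says that the information and the prior vary slowly, and the second that the posterior concentrates uniformly around the true value.

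\begin{description}
\item[(U1)] There are $r_0>0$ and $C_0\ge1$ such that each ellipsoid $U_\theta=\{t:|t-\theta|_\theta\le r_0\}$ lies in $\Theta$, and the ratios $|v|_t/|v|_\theta$ and $\pi(t)/\pi(\theta)$ lie in $[1/C_0,C_0]$ for all $t\in U_\theta$ and $v\neq0$.
\item[(U2)] $\varepsilon_n(R):=\sup_\theta E_\theta\big[-\log\pi(B(\theta,R)\mid X)\big]\to0$ as $R\to\infty$.
\end{description}

Write $V(\theta)=\pi(U_\theta)$. For the Jeffreys prior, the condition on the density in (U1) follows from the condition on the norms, and $V$ is then bounded away from $0$ and $\infty$. The next two results are proved in Appendices~\ref{app.net} and~\ref{app.exp}.

\begin{lemma}\label{lem.folner}
Under (U1), closed balls are compact and the following statements hold.
\begin{enumerate}
\item[(a)] If $h=0$, there is a F\o lner sequence.
\item[(b)] If $h_\infty=0$, there is a F\o lner sequence with $\pi(A_j)\to\infty$.
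\item[(c)] If $\inf V>0$, every F\o lner sequence satisfies $\pi(A_j)\to\infty$.
\end{enumerate}
\end{lemma}

\begin{prop}\label{prop.exp}
Consider a minimal exponential family on its natural parameter space, assumed open. Suppose that it has bounded skewness, in the sense that its cumulant function satisfies $|\psi'''(\theta)[v,v,v]|\le\gamma|v|_\theta^3$ for all $\theta$ and $v$. Then the Jeffreys prior satisfies (U1). For any prior satisfying (U1), the posterior is proper and (U2) holds for all sufficiently large $n$.
\end{prop}

All natural exponential families with log-concave densities have bounded skewness, with $\gamma=2$ \citep[Lemma 2]{be2015}.

\section{Isoperimetry, strong inconsistency and permissible priors}\label{sec.main}

\subsection{A lower bound for the extent of inconsistency}

No uniformity is assumed in this subsection, and the Fisher metric may be incomplete.

\begin{thm}\label{thm.lower}
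In a regular model, the following statements hold for every $n$ at which the posterior is proper.
\begin{enumerate}
\item[(a)] $\delta_n^*\ge 2h/(6\sqrt n+3h)$. In particular, $\pi$ is strongly inconsistent if $h>0$.
\item[(b)] If $h_\infty>0$, then $\pi$ is not TV-permissible.
\end{enumerate}
\end{thm}

The proof rests on a bound for the total error of a test of the hypothesis $\theta\in A$.

\begin{prop}\label{prop.test}
Suppose that \eqref{eq.iso} holds with $b>0$, and put $c=2b/(6\sqrt n+3b)$. For every $A\subset\Theta$ with $\pi(A)<\infty$ and every event $B$ of the sample space,
\[
\int|\one_A(\theta)-\one_B(x)|\,dJ\;\ge\;c\,\big(\pi(A)-M\big).
\]
\end{prop}
\begin{proof}
Let $F(\theta)=P_\theta(B)$. The left-hand side equals $e=\int|\one_A-F|\,d\pi$, which we may assume finite. By regularity, $F$ is $C^1$, and its derivative is the covariance of $\one_B$ with the score. The Cauchy--Schwarz inequality gives $|\nabla F|\le\sqrt n/2$.

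The function $\varphi(s)=3s^2-2s^3$ maps $[0,1]$ onto itself, fixes $0$ and $1$, and has derivative $6s(1-s)\le3/2$. Since $F(1-F)\le|\one_A-F|$,
\[
|\varphi(F)-\one_A|\le\tfrac32\,|\one_A-F|,\qquad |\nabla\varphi(F)|\le3\sqrt n\,|\one_A-F| .
\]
Thus $\varphi(F)$ is integrable, and \eqref{eq.iso} yields
\[
\pi(A)\le\int\varphi(F)\,d\pi+\frac32\,e\le M+\Big(\frac{3\sqrt n}{b}+\frac32\Big)e=M+\frac ec.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
(a) Assume $h>0$, and take $b=h$ and $M=0$. For $f\in L^1(\pi)$ and $g\in L^1(p(x)dx)$, Proposition~\ref{prop.test} gives
\[
\int|f(\theta)-g(x)|\,dJ\;\ge\;\int_0^\infty\!\!\int\big|\one_{\{|f|>s\}}-\one_{\{|g|>s\}}\big|\,dJ\,ds\;\ge\;c\int|f|\,d\pi .
\]
Hence $f-g\mapsto-c\int f\,d\pi$ is a well-defined linear functional of norm at most one on a subspace of $L^1(J)$. By the Hahn--Banach theorem and the $\sigma$-finiteness of $J$, it is represented by a measurable function $u$ with $|u|\le1$. Taking first $g=0$ and then $f=0$, we obtain
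\begin{equation}\label{eq.bet}
\int u(\theta,x)\,p(x\mid\theta)\,dx=-c,\qquad \int u(\theta,x)\,\pi(d\theta\mid x)=0
\end{equation}
for almost every $\theta$ and almost every $x$. Redefine $u$ to be $-c$ at the exceptional values of $\theta$, and then to be $0$ at the exceptional values of $x$. The first exceptional set is null for every posterior and the second for every $P_\theta$. Therefore \eqref{eq.bet} now holds everywhere. As $c<1$, we still have $|u|\le1$, and $\delta_n^*\ge c$.

(b) Choose $b>0$ and $M<\infty$ satisfying \eqref{eq.iso}. Let $\pi_k\propto f_k\pi$ be proper with $0\le f_k\uparrow1$, so that $a_k=\int f_k\,d\pi\to\infty$. Put $g_k(x)=\int f_k(\theta)\,\pi(d\theta\mid x)$. The posterior of $\pi_k$ has density $f_k/g_k$ with respect to $\pi(\cdot\mid x)$, and its marginal is $g_kp/a_k$. Applying Proposition~\ref{prop.test} to the sets $\{f_k>s\}$ and $\{g_k>s\}$ and integrating over $0<s<1$, we find
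\[
\ETV(\pi_k,\pi)=\frac1{2a_k}\int|f_k-g_k|\,dJ\;\ge\;\frac c2\Big(1-\frac M{a_k}\Big)\longrightarrow\frac c2>0.\qedhere
\]
\end{proof}

\begin{example}
The order $h/\sqrt n$ cannot be improved. For $\mathcal N(\theta,1)$ observations and $\pi(\theta)=e^{a\theta}$, Lemma~\ref{lem.div} gives $h\ge|a|$. The posterior $\mathcal N(\bar x+a/n,1/n)$ is within total variation distance $|a|/(2\sqrt n)$ of the posterior of the flat prior, which is permissible \citep[Theorems 2 and 3]{bbs2009}. Hence $\delta_n^*\le|a|/\sqrt n$.
\end{example}

\subsection{The converse}

\begin{thm}\label{thm.converse}
Assume (U1), and let $n$ be any sample size at which (U2) holds.
\begin{enumerate}
\item[(a)] The prior is strongly inconsistent if and only if $h>0$.
\item[(b)] Permissibility, KL-permissibility and TV-permissibility are each equivalent to $h_\infty=0$.
\item[(c)] If $\inf V>0$, as for the Jeffreys prior, all four properties in \eqref{eq.chain} are equivalent to $h=0$.
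\end{enumerate}
\end{thm}
\begin{proof}
By Lemma~\ref{lem.folner} and Proposition~\ref{prop.folner} below, $h=0$ implies $\delta_n^*=0$. By the same results, $\pi$ is permissible if $h_\infty=0$, and also if $h=0$ and $\inf V>0$. The remaining implications follow from Theorem~\ref{thm.lower} and \eqref{eq.chain}.
\end{proof}

\begin{prop}\label{prop.folner}
Assume (U1) and (U2). If there is a F\o lner sequence $(A_j)$, then $\delta_n^*=0$. If moreover $\pi(A_j)\to\infty$, then $\pi$ is permissible.
\end{prop}
\begin{proof}
Let $A$ be compact with positive mass. The marginal density of $\pi_A$ is $\pi(A\mid x)p(x)/\pi(A)$, and
\[
\operatorname{KL}\big(\pi_A(\cdot\mid x)\,\|\,\pi(\cdot\mid x)\big)=-\log\pi(A\mid x)=-\log\pi(A^{+R}\mid x)+\log\frac{\pi(A^{+R}\mid x)}{\pi(A\mid x)} .
\]
The first term has mean at most $\varepsilon_n(R)$ under this marginal, because $B(\theta,R)\subset A^{+R}$ for $\theta\in A$. Applying Jensen's inequality to the second term gives
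\begin{equation}\label{eq.upper}
\EKL(\pi_A,\pi)\le\varepsilon_n(R)+\log\frac{\pi(A^{+R})}{\pi(A)} .
\end{equation}
Thus $\EKL(\pi_{A_j},\pi)\to0$, and $\delta_n^*=0$ by \eqref{eq.source}.

Suppose now that $\pi(A_j)\to\infty$. Fix $\theta_0$ and set $K_0=\emptyset$. Given $K_{k-1}$, put $E=K_{k-1}\cup B(\theta_0,k)$ and choose $j$ such that $\pi(E^{+k})\le\pi(A_j)/k$ and $\pi(A_j^{+k})\le(1+1/k)\pi(A_j)$. Let $K_k=E\cup A_j$. These compact sets increase to $\Theta$, and \eqref{eq.upper} gives $\EKL(\pi_{K_k},\pi)\le\varepsilon_n(k)+\log(1+2/k)\to0$.
\end{proof}

\begin{example}
The two constants can differ. For $\mathcal N(\theta,1)$ observations, take $\pi(\theta)=e^\theta+(1+\theta^2)^{-1}$. Dilating a test function supported in $[-2,-1]$ shows that $h=0$. On the other hand, $\int|f'|e^\theta\,d\theta\ge\int fe^\theta\,d\theta$ and the second term of $\pi$ has finite mass, so $h_\infty\ge1$. By Proposition~\ref{prop.exp} and Theorem~\ref{thm.converse}, this prior is neither permissible nor strongly inconsistent for large $n$.
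\end{example}

\section{The Jeffreys prior in a variety of models}\label{sec.jeffreys}

Throughout this section, $\pi$ is the Jeffreys prior.

\subsection{Linear Gaussian models}

Equip the symmetric $q\times q$ matrices with the Frobenius norm $\|\cdot\|$, and let $\mathcal P$ be the cone of positive definite matrices. Let $L$ be an affine subspace of dimension $d\ge1$ meeting $\mathcal P$, with direction space $L_0$. A \emph{linear Gaussian model} is one of the two families
\[
\{\mathcal N_q(0,\theta):\theta\in\Theta\},\qquad\{\mathcal N_q(0,\theta^{-1}):\theta\in\Theta\},\qquad\text{where }\Theta=L\cap\mathcal P .
\]
Both have Fisher metric $|A|_\theta^2=\frac12\tr(\theta^{-1}A\theta^{-1}A)$. A congruence $t\mapsto GtG\T$ corresponds to a linear transformation of the data. It carries the model to another linear Gaussian model and preserves the metric, the prior and the posterior.

We say that $G$ \emph{standardizes} the model at $\theta\in\Theta$ if $G\theta G\T=I_q$. Let $A_1,\dots,A_d$ then be a Frobenius-orthonormal basis of $GL_0G\T$, and write $\off A=A-\diag A$. The \emph{diagonalization defect} of the model is
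\[
\kappa=\inf_{\theta,\,G}\ \sum_{i=1}^d\|\off A_i\|^2\ \in[0,d],
\]
where the infimum runs over all standardizations. The sum does not depend on the basis. We call the model \emph{asymptotically diagonalizable} if $\kappa=0$. Since orthonormal $d$-tuples form a compact set and commuting symmetric matrices are simultaneously diagonalizable, this is equivalent to
\[
\inf_{\theta\in\Theta}\ \sum_{i,k}\|A_iA_k-A_kA_i\|^2=0\qquad\text{with }G=\theta^{-1/2}.
\]

\begin{thm}\label{thm.gauss}
In a linear Gaussian model, the Jeffreys prior is improper and its posterior is proper for $n\ge q$.
\begin{enumerate}
\item[(a)] If $\kappa=0$, the prior is permissible for every $n\ge q$.
\item[(b)] If $\kappa>0$, then $h\ge\kappa^2/(2dq^3)$, and the prior is strongly inconsistent for every $n$ at which the posterior is proper.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor.dim}
We have $\kappa\ge d-q$. Thus the Jeffreys prior is strongly inconsistent in every linear Gaussian model with more parameters than variables.
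\end{cor}
\begin{proof}
Bessel's inequality, applied to each of the $q$ diagonal matrix units, gives $\sum_i\|\diag A_i\|^2\le q$ for every orthonormal family $(A_i)$.
\end{proof}

\subsection{Calculations for linear Gaussian models}

Let $D(s,t)=\big(\frac12\sum_a\log^2\lambda_a\big)^{1/2}$, where the $\lambda_a$ are the eigenvalues of $s^{-1}t$. This is the Fisher distance of the unrestricted model $\mathcal P$, so $D\le\dist$ on $\Theta$. The following lemma is proved in Appendix~\ref{app.gauss}.

\begin{lemma}\label{lem.gauss}
In a linear Gaussian model, $\pi$ is improper and satisfies (U1). The intersection of $\Theta$ with any $D$-ball of radius $2$ has mass at most $C$, and $\pi(B(\theta,1))\ge1/C$, where $C$ depends only on $q$. For $n\ge q$, the posterior is proper and (U2) holds.
\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm.gauss}(a)}

Fix an integer $j\ge1$ and put $R=1+j^2$. Standardize the model so that $\sum_i\|\off A_i\|^2\le\eta$. A matrix $t\in B(I_q,R)$ has its eigenvalues in $[e^{-2R},e^{2R}]$, and $t-I_q$ is a linear combination of the $A_i$. Hence
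\[
\|\off t\|\le\sqrt\eta\,\|t-I_q\|\le\sqrt{\eta q}\,e^{2R}.
\]
For $\eta$ small enough, all such $t$ therefore satisfy $D(t,\diag t)\le1$.

Under $D$, the positive diagonal matrices form a Euclidean space of dimension $q$. It follows that $B(I_q,R)$ is covered by $CR^q$ $D$-balls of radius $2$. By Lemma~\ref{lem.gauss}, $\pi(B(I_q,R))\le CR^q\,\pi(B(I_q,1))$. One of the $j$ radii $r=1,1+j,\dots,1+(j-1)j$ must then satisfy
\[
\frac{\pi(B(I_q,r+j))}{\pi(B(I_q,r))}\le\big(C(1+j^2)^q\big)^{1/j},
\]
and the right-hand side tends to $1$. Transported back to the original model, these balls form a F\o lner sequence. Lemma~\ref{lem.folner}(c) and Proposition~\ref{prop.folner} complete the proof.\qed

\subsubsection{Two Laplacians}

For part (b), we construct a function with bounded gradient whose Laplacian is bounded below. On the whole cone $\mathcal P$, a Busemann function formed from the leading minors has these properties. On a submodel its Laplacian contains an additional term, due to the mean curvature, which has no definite sign. The logarithm of the Jeffreys density compensates for this term.

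We work with the metric $g_\theta(A,B)=\tr(\theta^{-1}A\theta^{-1}B)$, which is twice the Fisher metric. Its Laplacian is $\Delta=\Div_\pi\nabla_g$. Define
\[
\beta(\theta)=\sum_{m=1}^{q-1}\log\det\theta_{[m]},\qquad\zeta(\theta)=\log\pi(\theta),
\]
where $\theta_{[m]}$ is the leading $m\times m$ block and $\pi(\theta)$ is the density in affine coordinates on $L$.

Fix $\theta$ and standardize at $\theta$ with a lower triangular $G$. This changes $\beta$ and $\zeta$ only by additive constants. Let $\Pi$ be the orthogonal projection onto the span of the $A_i$, and put
\[
S=\sum_{i=1}^dA_i^2,\qquad H=S-\Pi S,\qquad a=(q^3/3)^{1/2}.
\]

\begin{prop}\label{prop.laplace}
At the point $\theta$,
\[
\Delta\zeta\ge\|H\|^2,\qquad|\nabla_g\zeta|_g\le d,\qquad\Delta\beta\ge\frac\kappa2-a\|H\|,\qquad|\nabla_g\beta|_g\le a .
\]
\end{prop}
\begin{proof}
Write $A\circ B=(AB+BA)/2$, and let $B$ be a tangent vector. Expanding $(I_q+sB)^{-1}$ shows that the Gram matrix $g_{ik}(s)=g_{I_q+sB}(A_i,A_k)$ satisfies
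\[
g_{ik}'(0)=-2\tr\big((B\circ A_i)A_k\big),\qquad g_{ii}''(0)=4\tr(B^2A_i^2)+2\tr(BA_iBA_i).
\]
The first expression is symmetric in $B,A_i,A_k$. The Christoffel symbols at $I_q$ are therefore $\Gamma(A,B)=-\Pi(A\circ B)$, and for every smooth $f$,
\begin{equation}\label{eq.laplace}
\Delta f=\sum_kf''(A_k,A_k)+f'(\Pi S).
\end{equation}

Up to a constant, $\zeta=\frac12\log\det(g_{ik})$, and $(g_{ik}(0))$ is the identity. Consequently
\begin{equation}\label{eq.dzeta}
\zeta'(B)=\tfrac12\sum_ig'_{ii}(0)=-\tr(SB),
\end{equation}
so $|\nabla_g\zeta|_g\le\|S\|\le d$. Using $2\|B\circ A\|^2=\tr(B^2A^2)+\tr(BABA)$, we also get
\begin{align*}
\zeta''(B,B)&=\tfrac12\sum_ig''_{ii}(0)-\tfrac12\sum_{i,k}g'_{ik}(0)^2\\
&=\tr(B^2S)+2\sum_i\big(\|B\circ A_i\|^2-\|\Pi(B\circ A_i)\|^2\big)\;\ge\;\tr(B^2S).
\end{align*}
By \eqref{eq.laplace}, $\Delta\zeta\ge\|S\|^2-\|\Pi S\|^2=\|H\|^2$.

Let $P_m$ be the projection of $\mathbb R^q$ onto the first $m$ coordinates. The matrix $P=\sum_{m<q}P_m$ is diagonal with entries $q-1,\dots,0$, so $\|P\|\le a$. We have
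\[
\beta'(B)=\tr(PB),\qquad\beta''(B,B)=-\sum_{m<q}\|P_mBP_m\|^2 .
\]
This gives the bound on the gradient. Substituting $\Pi S=S-H$ in \eqref{eq.laplace},
\begin{align*}
\Delta\beta&=\sum_i\sum_{m<q}\big(\tr(P_mA_i^2)-\|P_mA_iP_m\|^2\big)-\tr(PH)\\
&=\sum_i\sum_{k<l}(l-k)\,(A_i)_{kl}^2-\tr(PH)\;\ge\;\frac12\sum_i\|\off A_i\|^2-a\|H\|.\qedhere
\end{align*}
\end{proof}

In semidefinite programming, $\zeta$ is called the volumetric barrier, and formulas for its first two derivatives are known \citep{nn1994,anstreicher2000}.

\subsubsection{Proof of Theorem~\ref{thm.gauss}(b)}

Put $\lambda=a^2/\kappa$ and $Y=\nabla_g(\beta+\lambda\zeta)$. By Proposition~\ref{prop.laplace}, at every point,
\[
\Div_\pi Y\ge\frac\kappa2-a\|H\|+\lambda\|H\|^2\ge\frac\kappa2-\frac{a^2}{4\lambda}=\frac\kappa4 .
\]
Since $\kappa>0$, we have $q\ge2$, so $a\le a^2\le\lambda d$. The Fisher norm of $Y$ is therefore at most $(a+\lambda d)/\sqrt2\le\sqrt2\,\lambda d$. The metric is complete by (U1), and Lemma~\ref{lem.div} gives
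\[
h\ge\frac{\kappa}{4\sqrt2\,\lambda d}=\frac{3\kappa^2}{4\sqrt2\,dq^3}\ge\frac{\kappa^2}{2dq^3}.
\]
Strong inconsistency follows from Theorem~\ref{thm.lower}.\qed

\subsection{Various cases}

\subsubsection{Graphical models}

Given a graph on $\{1,\dots,q\}$, let $L$ consist of the symmetric matrices whose off-diagonal entries vanish outside the edges. This covers both concentration graph and covariance graph models, decomposable or not. If there is no edge, then $\kappa=0$. Otherwise $d>q$ and Corollary~\ref{cor.dim} applies. In this case there is also a bound that does not deteriorate with $q$.

\begin{cor}\label{cor.graph}
If the graph has a vertex of degree $m\ge1$, then, whenever the posterior is proper,
\[
\delta_n^*\ge\frac{2m}{6\sqrt{2n}+3m}.
\]
\end{cor}
\begin{proof}
Let $e_k$ be the coordinate vector of this vertex, and put $Y(\theta)=-e_ke_k\T/(\theta^{-1})_{kk}$. The Schur complement $1/(\theta^{-1})_{kk}$ has derivative $1$ in $\theta_{kk}$, so the Euclidean divergence of $Y$ is $-1$. After standardization at $\theta$, we have $Y(\theta)=-vv\T$ with $v$ a unit vector. Thus $|Y|=1/\sqrt2$ and, by \eqref{eq.dzeta},
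\[
\Div_\pi Y=-1+\sum_i\|A_iv\|^2 .
\]
The space $GL_0G\T$ contains $vv\T$ and the matrices $(vw\T+wv\T)/\sqrt2$ for $m$ orthonormal vectors $w\perp v$. Including these among the $A_i$ shows that $\Div_\pi Y\ge m/2$. Hence $h\ge m/\sqrt2$, and we apply Theorem~\ref{thm.lower}.
\end{proof}

The complete graph is the invariant case studied by \citet{es1995} and \citet{ef2004}. The conclusion extends to an unknown mean with an independent flat prior, because the marginal posterior of $\theta$ is then the posterior based on $n-1$ orthonormal contrasts.

\subsubsection{Correlation matrices}

Let $L$ be the set of symmetric matrices with unit diagonal, so that $d=q(q-1)/2$. The space $L_0$ is orthogonal to $e_1e_1\T$. Hence $GL_0G\T$ is orthogonal to $ww\T$ for some unit vector $w$, and $\|\diag(ww\T)\|^2\ge1/q$. Adding $ww\T$ to the orthonormal family in the proof of Corollary~\ref{cor.dim} gives $\kappa\ge d-q+1/q$. The Jeffreys prior is therefore strongly inconsistent for $q\ge3$. For $q=2$ we have $d=1$ and $\kappa=0$, and it is permissible.

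\subsubsection{Toeplitz matrices}

Let $L$ be the space of matrices $(\gamma_{|k-l|})_{0\le k,l<q}$, for which $d=q$. These matrices need not commute, but we show that $\kappa=0$. Thus the Jeffreys prior for a stationary Gaussian vector is permissible for $n\ge q$.

Define a linear form on trigonometric polynomials of degree less than $q$ by $\ell(e^{ik\omega})=\gamma_{|k|}$, and put $z=|e^{i\omega}-1|^2$. The numbers $v_s=\ell(z^s)$, $0\le s<q$, are linear coordinates on $L$. Passing from the basis $(e^{ik\omega})$ to the basis $((e^{i\omega}-1)^k)$ is a congruence. The new matrix has diagonal entries $v_k$, and its entry $(k,l)$ for $k>l$ is
\[
\ell\big(z^l\operatorname{Re}(e^{i\omega}-1)^{k-l}\big).
\]
The argument of $\ell$ is a polynomial in $z$ of degree at most $k$ which is $O(|\omega|^{k+l})$ at $0$. So this entry is a fixed linear combination of the $v_s$ with $s\ge(k+l)/2$.

Put $v_s=\epsilon^{\sqrt s}y_s$, and divide row and column $k$ by $\epsilon^{\sqrt k/2}$. In the off-diagonal entries, $\sqrt s>(\sqrt k+\sqrt l)/2$ by strict concavity. As $\epsilon\to0$, the resulting linear map from $y$ to matrices therefore converges to $y\mapsto\diag(y)$. A further congruence, tending to the identity, standardizes the model at $y=(1,\dots,1)$. Hence $\kappa=0$.

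\subsubsection{The gamma family}

Theorem~\ref{thm.lower} applies just as directly outside the Gaussian setting. For the gamma distribution with shape $\alpha$ and mean $e^m$, the Fisher metric is $s(\alpha)^2d\alpha^2+\alpha\,dm^2$, where $s(\alpha)^2=(\log\Gamma)''(\alpha)-1/\alpha$. The classical bounds on the trigamma function give $1/2\le\alpha^2s(\alpha)^2\le1$, so the metric is complete. The unit vector field $Y=s(\alpha)^{-1}\partial_\alpha$ has $\Div_\pi Y=1/(2\alpha s(\alpha))\ge1/2$. Thus $h\ge1/2$, and $\delta_n^*\ge2/(12\sqrt n+3)$ whenever the posterior is proper.

\subsection{A one-parameter exponential family with no reference prior}

When $d=1$, an improper Jeffreys prior is Lebesgue measure on an unbounded interval in the arc-length parametrization, so $h=0$. By Proposition~\ref{prop.exp} and Theorem~\ref{thm.converse}, it is permissible for large $n$ in every one-parameter exponential family with bounded skewness. This conclusion fails if the skewness is unrestricted.

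\begin{thm}\label{thm.onepar}
In the exponential family
\[
P_\theta(X=x)=\frac{1}{Z(\theta)}\,\frac{\exp(-\theta\,2^{-x})}{x(x+1)},\qquad x=1,2,\dots,\quad\theta\in\mathbb R,
\]
the Jeffreys posterior is proper and strongly inconsistent for every $n\ge1$.
\end{thm}
\begin{proof}
Write $w_x=1/(x(x+1))$ and, for $\theta\ge2$, $t=\log_2\theta$. The symbol $\asymp$ denotes equality up to bounded positive factors. The terms with $x\ge t$ contribute between $e^{-1}/\lceil t\rceil$ and $1/\lceil t\rceil$ to $Z(\theta)$, and the others contribute $O(t^{-2})$. Hence $Z(\theta)\asymp1/t$. For $r=1,2$,
\[
\theta^rZ(\theta)\,E_\theta\big[2^{-rX}\big]=\sum_xw_x\,2^{r(t-x)}\exp(-2^{t-x})\asymp t^{-2},
\]
since the coefficient of $w_x$ is $O(2^{-|x-t|})$ and is bounded below at $x=\lceil t\rceil$. It follows that
\[
I(\theta)=\operatorname{Var}_\theta(2^{-X})\asymp\frac1{\theta^2t}
\]
for large $\theta$, and by continuity for $\theta\ge2$. For $\theta\le0$, we have $I(\theta)\le P_\theta(X\ge2)\le e^{\theta/4}$. The prior thus has finite mass near $-\infty$. The likelihood of any sample decreases exponentially at $+\infty$, so the posterior is proper.

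Partition $\mathbb R$ into $\Theta_0=(-\infty,4)$ and $\Theta_k=\{\theta:2^k\le t<2^{k+1}\}$ for $k\ge1$. The masses satisfy $m_k=\pi(\Theta_k)\asymp2^{k/2}$, and so
\[
M_k:=m_0+\dots+m_k\le Cm_k .
\]
Let $Q_0$ be the point mass at $x=1$. For $k\ge1$, let $Q_k$ be the distribution with $Q_k(x)=2^{k+2}w_x$ on $\{x\ge2^{k+2}\}$. There is $\epsilon>0$ such that
\[
P_\theta\ge\epsilon\,Q_k\qquad\text{for all }k\ge0\text{ and }\theta\in\Theta_k\cup\Theta_{k+1}.
\]
For $k=0$, this holds because $P_\theta(X=1)$ decreases in $\theta$. For $k\ge1$, it holds because $\theta2^{-x}\le1$ on the support of $Q_k$ and $Z(\theta)\le C2^{-k}$.

Now let $x$ be a sample of size $n$. With the convention $M_{-1}=0$, define
\[
u(\theta,x)=\frac{M_{k-1}\,Q_{k-1}^{\otimes n}(x)-M_k\,Q_k^{\otimes n}(x)}{m_k\;p(x\mid\theta)},\qquad\theta\in\Theta_k .
\]
Then $|u|\le C\epsilon^{-n}$. The sampling expectation of $u$ is $(M_{k-1}-M_k)/m_k=-1$ for every $\theta$. Its posterior expectation is
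\[
\frac1{p(x)}\sum_{k\ge0}\big(M_{k-1}Q_{k-1}^{\otimes n}(x)-M_kQ_k^{\otimes n}(x)\big)=0
\]
for every $x$, because the sum telescopes and $Q_k^{\otimes n}(x)=0$ for large $k$.
\end{proof}

A reference prior must be permissible and must maximize the missing information \citep[Definition 8]{bbs2009}. In a regular one-parameter exponential family, the second requirement singles out the Jeffreys prior among positive continuous priors with proper posterior; see \citet{cb1994} and \citet[Section 3.1]{bbs2009}. By \eqref{eq.chain}, the family of Theorem~\ref{thm.onepar} has no reference prior in this class, whatever the sample size. It also shows that Theorem~\ref{thm.converse} needs some uniformity assumption.

Logarithmically heavy tails were used by \citet{gh2009} to produce an exponential family with a divergent Jeffreys integral and finite redundancy. The function $u$ is a statistical version of the bounded flows that certify non-amenability in \citet{bw1992}.

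\section{Appendix}

\subsection{Proof of Lemma~\ref{lem.folner}}\label{app.net}

We follow the discretization method of \citet{kanai1985}. Constants depend only on $d$, $r_0$ and $C_0$, and on $R$ when indicated.

\subsubsection*{A net}

Put $r=r_0/(5C_0)$. By (U1), $B(\theta,4r)\subset U_\theta$, and $\{t:|t-\theta|_\theta\le s\}\subset B(\theta,C_0s)$ for $s\le r_0$. Since $U_\theta$ is compact, the length space $\Theta$ is complete and locally compact, so its closed balls are compact. Moreover, $\pi(B(\theta,r/3))$ is comparable to $V(\theta)$, and so is $V(t)$ for $t\in U_\theta$.

Choose a maximal $r$-separated set $N\subset\Theta$. The balls $B_z=B(z,r)$, $z\in N$, cover $\Theta$. Write $m_z=\pi(B_z)$, and $z\sim z'$ if $0<\dist(z,z')\le3r$. The balls $B(z',r/3)$ with $z'\sim z$ are disjoint, lie in $U_z$ and have mass comparable to $V(z)$. Hence this graph has bounded degree, and adjacent vertices have comparable weights. Cutting a nearly minimizing curve into pieces of length at most $r$ shows that two points of $N$ at distance at most $R$ are joined by at most $R/r+2$ edges. Consequently, the sets $U_z$ have bounded overlap, and
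\begin{equation}\label{eq.growth}
\frac{V(t)}{V(\theta)}\le Ce^{C\dist(\theta,t)},\qquad\pi(B(\theta,R))\le Ce^{CR}\,V(\theta).
\end{equation}

\subsubsection*{Parts (a) and (b)}

Let $0<b<1$ and $M\ge0$, and suppose that $f$ violates \eqref{eq.iso}. Let $f_z\in[0,1]$ be the $\pi$-mean of $f$ on $B_z$. For $z\sim z'$, the $L^1$ Poincar\'e inequality on the ellipsoid $U_z$ and (U1) give $m_z|f_z-f_{z'}|\le C\int_{U_z}|\nabla f|\,d\pi$.

For $E\subset N$, put $m(E)=\sum_{z\in E}m_z$, and let $\partial E$ be the set of vertices outside $E$ that are adjacent to $E$. Let $E_s=\{z:f_z>s\}$. Since $\int f\,d\pi\le\sum_zm_zf_z<\infty$,
\[
\int_0^1m(\partial E_s)\,ds\le\sum_z\sum_{z'\sim z}m_z|f_z-f_{z'}|\le C\int|\nabla f|\,d\pi<Cb\int_0^1\big(m(E_s)-M\big)\,ds .
\]
Some level set $E$ therefore satisfies $M<m(E)<\infty$ and $m(\partial E)\le Cb\,m(E)$.

The set $A=\bigcup_{z\in E}B_z$ has $m(E)/C\le\pi(A)<\infty$. Each point of $A^{+R}\setminus A$ belongs to a ball $B_z$ with $z\notin E$ and $z$ within $C_R$ edges of $E$, hence of $\partial E$. Thus
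\[
\pi(A^{+R}\setminus A)\le C_R\,m(\partial E)\le C_R\,b\,\pi(A).
\]
Replace $A$ by a compact subset carrying a fraction at least $1-b$ of its mass. If $h=0$, we obtain (a) by taking $M=0$ and $b\to0$. If $h_\infty=0$, we may also let $M\to\infty$, which gives (b).

\subsubsection*{Part (c)}

Since $\pi$ is improper, the connected space $\Theta$ is unbounded. Every ball $B(\theta,R)$ therefore contains at least $\lfloor R/(3r)\rfloor$ disjoint balls of radius $r$. If $\inf V>0$, it follows that $\inf_\theta\pi(B(\theta,R))\to\infty$ as $R\to\infty$. For a F\o lner sequence and any $R$,
\[
\liminf_j\pi(A_j)=\liminf_j\pi(A_j^{+R})\ge\inf_\theta\pi(B(\theta,R)),
\]
which proves (c).\qed

\subsection{Proof of Proposition~\ref{prop.exp}}\label{app.exp}

We may assume $\gamma>0$. The function $\gamma^2\psi/4$ is self-concordant, and it tends to infinity at the boundary of $\Theta$ by Fatou's lemma. For such a function, the ellipsoid of radius $1/2$ in the Hessian norm at any point lies in the domain, and on this ellipsoid the Hessian norms differ from the norm at the center by a factor at most $2$ \citep[Theorem 2.1.1]{nn1994}. This gives (U1) for the Jeffreys prior, with $r_0=1/\gamma$.

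\subsubsection*{Decay of the affinity}

Let $\rho(\theta,t)$ be the Hellinger affinity for one observation, and put $\sigma(s)=|t-\theta|_{\theta+s(t-\theta)}$. Then
\[
-\log\rho(\theta,t)=\frac{\psi(\theta)+\psi(t)}2-\psi\Big(\frac{\theta+t}2\Big)=\frac12\int_0^1\min(s,1-s)\,\sigma(s)^2\,ds .
\]
The skewness bound means that $\log\sigma$ is $(\gamma/2)$-Lipschitz in the arc length $\int\sigma\,ds$. At points whose arc-length distance from both ends is at least $1$, it follows that $\min(s,1-s)\ge e^{-\gamma/2}/\sigma(s)$. Hence
\begin{equation}\label{eq.affinity}
-\log\rho(\theta,t)\ge\tfrac12e^{-\gamma/2}\big(\dist(\theta,t)-2\big).
\end{equation}

\subsubsection*{Posterior concentration}

Fix $\theta$ and write $\Lambda_t=p(X\mid t)/p(X\mid\theta)$. Linear terms average to zero over the symmetric ellipsoid $U_t$, so the Lebesgue mean of $\log\Lambda_s$ over $s\in U_t$ is at least $\log\Lambda_t-Cn$. By Jensen's inequality and (U1),
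\begin{equation}\label{eq.submean}
V(t)\,\Lambda_t^\alpha\le C_n\int_{U_t}\Lambda_s^\alpha\,\pi(ds),\qquad\alpha\in\{1/2,1\}.
\end{equation}
Let $R\ge R_0=C_0r_0$, and put
\[
W=\int_{\dist(\theta,s)>R-R_0}\big(\Lambda_s/V(s)\big)^{1/2}\,\pi(ds).
\]
With $\alpha=1$, \eqref{eq.submean} gives $\int_{B(\theta,R)}\Lambda_t\,\pi(dt)\ge V(\theta)/C_n$. With $\alpha=1/2$, it gives $(V(t)\Lambda_t)^{1/2}\le C_nW$ outside $B(\theta,R)$, and therefore $\int_{B(\theta,R)^c}\Lambda_t\,\pi(dt)\le C_nW^2$. Since $\log(1+y)\le\sqrt y$,
\[
E_\theta\big[-\log\pi(B(\theta,R)\mid X)\big]\le\frac{C_nE_\theta W}{V(\theta)^{1/2}}=C_n\int_{\dist(\theta,s)>R-R_0}\frac{\rho(\theta,s)^n}{\big(V(\theta)V(s)\big)^{1/2}}\,\pi(ds).
\]
Split the last integral into shells of unit width. By \eqref{eq.growth} and \eqref{eq.affinity}, for large $n$ it is bounded by the tail of a convergent geometric series that does not depend on $\theta$. In particular $W$ is almost surely finite, so the posterior is proper, and (U2) holds.\qed

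\subsection{Proof of Lemma~\ref{lem.gauss}}\label{app.gauss}

Constants here depend only on $q$, and on $n$ where the likelihood is involved. They do not depend on $L$.

If $|t-\theta|_\theta\le1/4$, then $\theta/2\preceq t\preceq2\theta$. This gives (U1), two-sided bounds on $V$, and the lower bound on $\pi(B(\theta,1))$. The space $\Theta$ is not compact while its closed balls are, so it contains infinitely many disjoint unit balls and $\pi$ is improper.

If $\lambda_1,\dots,\lambda_q$ are the eigenvalues of $\theta^{-1}t$, the straight segment from $\theta$ to $t$ has length at most
\[
\frac1{\sqrt2}\sum_a\int_0^1\frac{|\lambda_a-1|}{1+s(\lambda_a-1)}\,ds=\frac1{\sqrt2}\sum_a|\log\lambda_a| .
\]
Hence $\dist\le\sqrt q\,D$ on $\Theta$, and the bound on the mass of $D$-balls follows from \eqref{eq.growth}.

Let $\nu(dK)=(\det K)^{-(q+1)/2}dK$ on $\mathcal P$. Both $\nu$ and $D$ are invariant under congruences and under inversion. All unit $D$-balls have the same $\nu$-measure, so Fubini's theorem gives, for every nonnegative lower semicontinuous $\phi$ on $\mathcal P$,
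\begin{equation}\label{eq.ambient}
\int_\Theta\phi\,d\pi=C\int_{\mathcal P}\int_{\Theta\cap\{D(\cdot,K)\le1\}}\phi\,d\pi\;\nu(dK)\le C\int_{\mathcal P}\ \sup_{D(t,K)\le1}\phi(t)\;\nu(dK).
\end{equation}

By standardization, it suffices to prove (U2) at $\theta=I_q$, uniformly in $L$. Let $W=\sum_{i\le n}X_iX_i\T$, a standard Wishart matrix. As a function of the precision matrix $K$, the likelihood is proportional to $\ell(K)=(\det K)^{n/2}e^{-\tr(KW)/2}$. If $D(K',K)\le1$, then $e^{-\sqrt2}K\preceq K'\preceq e^{\sqrt2}K$, so
\[
\ell(K')\le C(\det K)^{n/2}e^{-\tr(KW)/9}.
\]
By \eqref{eq.ambient}, in either form of the model, the integral of the likelihood outside $B(I_q,R)$ is at most $CN_R$, where
\[
N_R=\int_{D(I_q,K)>R/\sqrt q-1}(\det K)^{n/2}e^{-\tr(KW)/9}\,\nu(dK).
\]
For $n\ge q$, the Wishart integral gives $N_R\le C(\det W)^{-n/2}<\infty$ almost surely. Thus the posterior is proper and $N_R\downarrow0$ as $R\to\infty$. The integral of the likelihood over $B(I_q,1)$ is at least $C^{-1}e^{-C\tr W}$. For $R\ge1$, we obtain
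\[
-\log\pi(B(I_q,R)\mid X)\le\log\big(1+Ce^{C\tr W}N_R\big).
\]
The right-hand side does not depend on $L$, decreases to $0$, and is dominated by the integrable variable $C(1+\tr W+|\log\det W|)$. Dominated convergence gives (U2).\qed

\end{document}
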